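# Short Proofs for the Iterative Solution of an M-Matrix Algebraic Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonsymmetric algebraic Riccati equation whose coefficients form a nonsingular or irreducible singular M-matrix $M$. Guo and Higham proved that Newton's method, started at zero, converges monotonically to the minimal nonnegative solution. We give a short proof that treats both kinds of $M$ at once. It rests on one estimate for a Sylvester equation and assumes nothing about the minimal solution, not even its existence. We also give direct proofs of their other two results: the local perturbation bounds within this class of matrices, and the absence of breakdown in the shifted Latouche–Ramaswami algorithm when $M$ is irreducible and singular with zero row sums. In the last result the parameter of the algorithm may now always be as small as the largest diagonal entry of $M$.

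**Key words.** nonsymmetric algebraic Riccati equation, M-matrix, minimal nonnegative solution, Newton's method, perturbation analysis, Latouche–Ramaswami algorithm

**AMS subject classifications.** 15A24, 65F30, 65H10

## 1. Introduction

Let $A,B,C,D$ be real matrices of sizes $m\times m$, $m\times n$, $n\times m$, $n\times n$. This paper concerns the equation

$$\mathcal R(X)=XCX-XD-AX+B=0 \tag{1.1}$$

and its coefficient matrix

$$M=\begin{bmatrix}D&-C\\-B&A\end{bmatrix}. \tag{1.2}$$

Inequalities are entrywise, and a strict inequality is strict in every entry. A Z-matrix is a matrix $sI-N$ with $N\ge0$. It is an M-matrix if $s\ge\rho(N)$, where $\rho$ is the spectral radius. Every $1\times1$ matrix is regarded as irreducible.

Unless stated otherwise, $M$ is a nonsingular M-matrix or an irreducible singular M-matrix. In the singular case it has positive left and right null vectors $u=(u_1^T\ u_2^T)^T$ and $v=(v_1^T\ v_2^T)^T$, where $u_1,v_1\in\mathbb R^n$. We call $M$ *critical* if it is singular and $u_1^Tv_1=u_2^Tv_2$.

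Equation (1.1) has a minimal nonnegative solution $S$ [6]. Convergence of Newton's method to $S$ was established in [6, 11] under an extra positivity hypothesis, which Guo and Higham removed [10, Theorem 2.3]. Their proof uses a separate induction for each kind of $M$. Besides the existence of $S$, it needs two earlier theorems [6, 7]:

- for nonsingular $M$, the negative of the Jacobian at $S$ is a nonsingular M-matrix;
- for irreducible $M$, the solution $S$ is positive.

Later treatments also start from information at $S$. Poloni's proof for quadratic vector equations [15, Theorem 13] assumes that the minimal solution is positive and that the Jacobian there is irreducible or nonsingular. Guo's extension to certain reducible singular matrices [9, section 4] uses nonsingularity of the Jacobian at $S$.

Our main contribution is a proof of the Guo–Higham convergence theorem that needs none of this information. We fix $v>0$ with $Mv\ge0$ and show that a Newton step preserves the *strict* inequality $Xv_1<v_2$. This inequality both keeps the Jacobian invertible and bounds the iterates.

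The weak inequality $Xv_1\le v_2$ was used by Guo [6, 9] for fixed-point iterations, and the monotonicity and minimality arguments below are the customary ones [6, 10, 11, 15]. Carrying a positive vector along an iteration to certify the M-matrix property is familiar from the triplet representations in [14, 17]. The additional ingredient here is the strict estimate of Lemma 2.2, applied to each Newton correction.

Sections 3 and 4 treat the other two results of [10]. The perturbation bounds [10, Theorems 3.2 and 3.3] are derived from the equation for the error, without the perturbation theory of invariant subspaces. The theorem on breakdown [10, Theorem 4.4] is derived from a discrete maximum principle, which also removes its exceptional case. All three proofs use only textbook matrix theory. Section 2 is independent of the later sections.

## 2. Monotone convergence of the Newton iteration

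Write $A_X=A-XC$ and $D_X=D-CX$. Since $\mathcal R$ is quadratic,

$$\mathcal R(X+Z)=\mathcal R(X)-(A_XZ+ZD_X)+ZCZ. \tag{2.1}$$

Newton's method from zero is therefore

$$X_0=0,\qquad A_{X_k}H_k+H_kD_{X_k}=\mathcal R(X_k),\qquad X_{k+1}=X_k+H_k. \tag{2.2}$$

We use the following standard facts. Part (a) follows from $e^{-t(sI-N)}=e^{-st}e^{tN}\ge e^{-st}I$, and the rest is in [1, Chapter 6].

**Theorem 2.1.** *Let $K$ be a Z-matrix.*

(a) *For $t\ge0$ we have $e^{-tK}\ge0$, and $e^{-tK}y>0$ whenever $y>0$.*

(b) *Each of the following holds if and only if $K$ is a nonsingular M-matrix: $K^{-1}\ge0$; $Kx>0$ for some $x>0$; every eigenvalue of $K$ has positive real part.*

(c) *If $K$ is a nonsingular or irreducible singular M-matrix, then $Kv\ge0$ for some $v>0$, and its proper principal submatrices are nonsingular M-matrices.*

The next lemma is about linear equations only, and the matrices in it need not be those of (1.2).

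**Lemma 2.2.** *Let $A$ be a Z-matrix, $D$ a nonsingular M-matrix, and $B\ge0$. Suppose that $Dx\ge0$ and $Ay\ge Bx$ for some $x,y>0$. Then the map $Z\mapsto AZ+ZD$ is invertible, its inverse preserves nonnegativity, and the solution of $AH+HD=B$ satisfies $Hx<y$.*

*Proof.* The nonnegative vectors $e^{-tA}y$ and $e^{-tD}x$ are nonincreasing in $t$, because $Ay\ge0$ and $Dx\ge0$. In particular $e^{-tA}$ is bounded for $t\ge0$, while $e^{-tD}$ decays exponentially. Hence the classical integral

$$Z=\int_0^\infty e^{-tA}Fe^{-tD}\,dt$$

converges and solves $AZ+ZD=F$ for every $F$. The map is thus onto, so it is invertible, and $F\ge0$ implies $Z\ge0$.

Choose $T\ge0$ with $e^{-TD}x\le\frac12x$. Then $Be^{-tD}x$ is at most $Ay$ for all $t\ge0$, and at most $\frac12Ay$ for $t\ge T$. Therefore

$$Hx\le\int_0^Te^{-tA}Ay\,dt+\frac12\int_T^\infty e^{-tA}Ay\,dt\le\big(y-e^{-TA}y\big)+\tfrac12e^{-TA}y<y.\qquad\square$$

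**Theorem 2.3.** *Let $M$ be a nonsingular or irreducible singular M-matrix. Then (1.1) has a minimal nonnegative solution $S$, the iteration (2.2) is well defined, $X_k\le X_{k+1}\le S$ for all $k\ge0$, and $X_k\to S$. Moreover, $X_kv_1<v_2$ for all $k$ and every $v>0$ with $Mv\ge0$.*

*Proof.* By Theorem 2.1(c), such a $v$ exists and $D$ is a nonsingular M-matrix. Put

$$p=Dv_1-Cv_2\ge0,\qquad q=Av_2-Bv_1\ge0.$$

For any $X$, with $w=v_2-Xv_1$, multiplying out gives

$$D_Xv_1=Cw+p,\qquad A_Xw=\mathcal R(X)v_1+q+Xp. \tag{2.3}$$

We show by induction that $X=X_k$ satisfies

$$X\ge0,\qquad \mathcal R(X)\ge0,\qquad Xv_1<v_2. \tag{2.4}$$

This is clear for $X_0=0$. Suppose it holds for $X=X_k$. Then $A_X$ and $D_X$ are Z-matrices, $w>0$, and (2.3) gives $D_Xv_1\ge0$ and $A_Xw\ge\mathcal R(X)v_1$.

Choose $0<\tau<1$ with $Xv_1\le\tau v_2$. The nonnegative matrix $N=D^{-1}CX$ satisfies $Nv_1\le\tau D^{-1}Cv_2\le\tau v_1$, so $\rho(N)<1$. Hence $D_X^{-1}=(I-N)^{-1}D^{-1}\ge0$, and $D_X$ is a nonsingular M-matrix.

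Lemma 2.2 now applies to $A_X$, $D_X$, $\mathcal R(X)$ with $x=v_1$ and $y=w$. It shows that $H_k$ is uniquely defined, $H_k\ge0$, and $H_kv_1<w$. The last inequality says that $X_{k+1}v_1<v_2$. By (2.1),

$$\mathcal R(X_{k+1})=H_kCH_k\ge0, \tag{2.5}$$

which completes the induction.

The sequence $X_k$ is nondecreasing, and it is bounded by (2.4). It therefore has a limit $S\ge0$, and $\mathcal R(S)=0$ by (2.5), since $H_k\to0$. Finally, let $Y\ge0$ be any solution of (1.1). By (2.1) and (2.2),

$$A_{X_k}(Y-X_{k+1})+(Y-X_{k+1})D_{X_k}=(Y-X_k)C(Y-X_k).$$

The inverse in Lemma 2.2 preserves nonnegativity, so $X_k\le Y$ implies $X_{k+1}\le Y$. Since $X_0\le Y$, we get $S\le Y$. $\square$

The proof uses only that $M$ is a Z-matrix, that $Mv\ge0$ for some $v>0$, and that $D$ is a nonsingular M-matrix. The theorem thus holds under these weaker assumptions. They admit, for example, the reducible singular matrix with $A=B=C=D=I_2$.

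## 3. Perturbation of the minimal solution

Let $\widetilde M$ be another nonsingular or irreducible singular M-matrix, and mark the quantities belonging to it with a tilde. Put $\delta=\|\widetilde M-M\|$ and $\Delta=\widetilde S-S$. We take $\delta$ sufficiently small, and all implied constants depend only on $M$ and the norm.

We recall some further facts from [1]. A Z-matrix $K$ is an M-matrix exactly when its eigenvalues have nonnegative real parts, and this is so if $Kx\ge0$ for some $x>0$. An irreducible nonsingular M-matrix has a positive inverse. For an irreducible singular M-matrix, zero is a simple eigenvalue with positive left and right eigenvectors, and the other eigenvalues have positive real parts.

Letting $k\to\infty$ in the proof of Theorem 2.3 shows that $Sv_1\le v_2$ and that $A_S$ and $D_S$ are M-matrices. If $M$ is nonsingular, we may choose $v$ with $Mv>0$. Then $D_Sv_1>0$ by (2.3), so $D_S$ is nonsingular. The corresponding facts for singular $M$ are known [6, 7, 9, 10], and we include a proof.

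**Lemma 3.1.** *Let $M$ be an irreducible singular M-matrix. Then $A_S$ and $D_S$ are irreducible, and at least one of the equalities $Sv_1=v_2$ and $u_2^TS=u_1^T$ holds. If $M$ is critical, then both hold, $D_Sv_1=0$, and $u_2^TA_S=0$. Otherwise $A_S$ or $D_S$ is nonsingular.*

*Proof.* Transposing (1.1) gives an equation of the same type, with minimal solution $S^T$ and coefficient matrix

$$\begin{bmatrix}A^T&-C^T\\-B^T&D^T\end{bmatrix}.$$

This replaces $(A_S,D_S,v_1,v_2)$ by $(D_S^T,A_S^T,u_2,u_1)$.

Take $s>0$ with $sI-A\ge0$. Then $S(D+sI)=B+SCS+(sI-A)S\ge B$, so

$$A_S+sI\le A+sI-B(D+sI)^{-1}C.$$

The right side is a Z-matrix. It is irreducible, because its inverse is the trailing block of $(M+sI)^{-1}>0$. Hence $A_S$ is irreducible, and so is $D_S$ by transposition.

Put $w=v_2-Sv_1\ge0$ and $z=u_1-S^Tu_2\ge0$. Equation (2.3) and its counterpart for the transposed equation give

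$$D_Sv_1=Cw,\qquad A_Sw=0,\qquad u_2^TA_S=z^TC,\qquad z^TD_S=0.$$

By irreducibility, each of $w$ and $z$ is zero or positive. Since $z^TCw=z^TD_Sv_1=0$ and $C\ne0$, at least one is zero. The identity

$$u_2^Tw-z^Tv_1=u_2^Tv_2-u_1^Tv_1$$

shows that both are zero exactly when $M$ is critical.

If $w>0$, then $D_Sv_1=Cw$ is nonnegative and nonzero. So $D_S$ has no positive left null vector, and it is nonsingular. Likewise $A_S$ is nonsingular if $z>0$. $\square$

We next observe that $\widetilde S=O(1)$. If $M$ is nonsingular, a vector $v>0$ with $Mv>0$ also satisfies $\widetilde Mv>0$, so $\widetilde Sv_1\le v_2$. If $M$ is singular, then $\widetilde M$ is irreducible. Since the Perron root is simple, the suitably scaled left and right Perron vectors of $sI-\widetilde M$, for a fixed large $s$, satisfy

$$\widetilde u=u+O(\delta),\qquad \widetilde v=v+O(\delta). \tag{3.1}$$

Here $\widetilde M\widetilde v\ge0$, so $\widetilde S\widetilde v_1\le\widetilde v_2$.

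It follows that $\mathcal R(\widetilde S)=\mathcal R(\widetilde S)-\widetilde{\mathcal R}(\widetilde S)=O(\delta)$. By (2.1),

$$A_S\Delta+\Delta D_S-\Delta C\Delta=O(\delta). \tag{3.2}$$

Absorbing the quadratic term into the first or the second term gives

$$(\widetilde A-\widetilde S\widetilde C)\Delta+\Delta D_S=O(\delta),\qquad A_S\Delta+\Delta(\widetilde D-\widetilde C\widetilde S)=O(\delta). \tag{3.3}$$

The matrices in parentheses are M-matrices of bounded norm.

Let $K$ be a fixed matrix whose eigenvalues have positive real parts, and let $G$ range over a bounded set of M-matrices. Then

$$GZ+ZK=O(\delta)\ \text{ or }\ KZ+ZG=O(\delta)\quad\Longrightarrow\quad Z=O(\delta). \tag{3.4}$$

Indeed, these Sylvester operators are bounded and their eigenvalues stay away from zero, so their inverses are bounded by Cramer's rule.

If $M$ is not critical, then $D_S$ or $A_S$ is a nonsingular M-matrix. In this case (3.3) and (3.4) give $\Delta=O(\delta)$ at once.

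Now let $M$ be critical. By Lemma 3.1 there are $a,b>0$ with

$$A_Sa=0,\qquad b^TD_S=0,\qquad u_2^Ta=b^Tv_1=1.$$

The matrix $K=D_S+v_1b^T$ has the eigenvalues of $D_S$, except that zero is replaced by one; this is Brauer's shift [4]. With $\Pi=I-v_1b^T$ we have $D_S\Pi=\Pi K$. Multiply the first relation in (3.3) by $\Pi$ on the right and apply (3.4) to $Z=\Delta\Pi$. This gives $\Delta=\Delta v_1b^T+O(\delta)$.

In the same way, the second relation, multiplied by $I-au_2^T$ on the left, gives $\Delta=au_2^T\Delta+O(\delta)$. Hence

$$\Delta=t\,ab^T+O(\delta),\qquad t=u_2^T\Delta v_1=O(1). \tag{3.5}$$

The direction $ab^T$ also occurs in the formula of Fital and Guo [5] for a second positive solution, which is used in [10] but is not needed here.

Multiply (3.2) by $u_2^T$ on the left and by $v_1$ on the right. The linear terms vanish, and (3.5) leaves

$$t^2\,b^TCa=O(\delta).$$

Since $b^TCa>0$, we obtain $\Delta=O(\delta^{1/2})$.

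If $\widetilde M$ is singular as well, Lemma 3.1 gives $\widetilde S\widetilde v_1=\widetilde v_2$ or $\widetilde u_2^T\widetilde S=\widetilde u_1^T$. Both equalities hold for $M$, so (3.1) yields $\Delta v_1=O(\delta)$ or $u_2^T\Delta=O(\delta)$. In either case $t=O(\delta)$, and so $\Delta=O(\delta)$ by (3.5). This establishes the following bounds.

**Theorem 3.2.** *Let $M$ be a nonsingular or irreducible singular M-matrix. There are $\gamma,\epsilon>0$ such that every nonsingular or irreducible singular M-matrix $\widetilde M$ with $\|\widetilde M-M\|<\epsilon$ satisfies:*

(a) $\|\widetilde S-S\|\le\gamma\|\widetilde M-M\|$ *if $M$ is not critical;*

(b) $\|\widetilde S-S\|\le\gamma\|\widetilde M-M\|^{1/2}$ *if $M$ is critical;*

(c) $\|\widetilde S-S\|\le\gamma\|\widetilde M-M\|$ *if $M$ is critical and $\widetilde M$ is singular.*

## 4. Absence of breakdown in the shifted LR algorithm

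In this section $M$ is an irreducible singular M-matrix with $Me=0$, where $e$ is the vector of ones. Let $\theta_*$ be the largest diagonal entry of $M$, and let $\theta\ge\theta_*$. Then $P=I-M/\theta$ is stochastic and irreducible. Partition it as in (1.2) and form Ramaswami's matrices [16]

$$A_0=\begin{bmatrix}P_{11}&0\\ \frac12P_{21}&0\end{bmatrix},\qquad A_1=\begin{bmatrix}0&P_{12}\\0&\frac12P_{22}\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\0&\frac12I\end{bmatrix}.$$

They are nonnegative and their sum is stochastic. Also, $A_0+A_1=\operatorname{diag}(I,\frac12I)P$ is irreducible, and $A_0\ne0$ because $B\ne0$.

Let $V=eh^T$, where $h\ge0$ and $h^Te=1$. The shift of [8, 12] replaces these matrices by

$$B_0=A_0(I-V),\qquad B_1=A_1+A_2V,\qquad B_2=A_2.$$

The Latouche–Ramaswami (LR) algorithm [13] then starts from

$$L^{(0)}=(I-B_1)^{-1}B_0,\qquad H^{(0)}=(I-B_1)^{-1}B_2,$$

and, with $U^{(k)}=L^{(k)}H^{(k)}+H^{(k)}L^{(k)}$, computes

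$$L^{(k+1)}=(I-U^{(k)})^{-1}(L^{(k)})^2,\qquad H^{(k+1)}=(I-U^{(k)})^{-1}(H^{(k)})^2.$$

Its other operations are sums and products. It can thus break down only if $I-B_1$ or some $I-U^{(k)}$ is singular.

Say that a triple $(F_0,F_1,F_2)$ has *property T* if, for every $N\ge1$, the system

$$y_j=F_0y_{j-1}+F_1y_j+F_2y_{j+1}\quad(1\le j\le N),\qquad y_0=y_{N+1}=0, \tag{4.1}$$

has only the zero solution. The connection between such block Toeplitz systems and breakdown is known [2], and the part we need is quickly verified.

If a triple has property T, then $I-F_1$ is nonsingular (take $N=1$). The triple $(L,0,H)$ with $L=(I-F_1)^{-1}F_0$ and $H=(I-F_1)^{-1}F_2$ defines the same systems, so it has property T. So does $(L^2,LH+HL,H^2)$: given a solution $y$ for this triple, inserting $Ly_j+Hy_{j+1}$ between $y_j$ and $y_{j+1}$ for $0\le j\le N$ produces a solution for $(L,0,H)$ with $N$ replaced by $2N+1$. By induction, there is no breakdown if $(B_0,B_1,B_2)$ has property T.

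Let $y$ be a real solution of (4.1) for $(B_0,B_1,B_2)$, and define

$$g_0=0,\qquad g_j=y_j+Vg_{j-1}\quad(1\le j\le N+1).$$

This substitution corresponds to the block triangular factor used in [3] and [10, (4.14)]. Since $V^2=V$, for $1\le j\le N$ we have

$$(I-V)y_{j-1}=g_{j-1}-Vg_{j-1},\qquad y_j=g_j-Vg_{j-1},\qquad Vy_j+y_{j+1}=g_{j+1}-Vg_{j-1}.$$

Substituting in (4.1) and using $(A_0+A_1+A_2)V=V$ gives

$$g_j=A_0g_{j-1}+A_1g_j+A_2g_{j+1}\quad(1\le j\le N),\qquad g_{N+1}=(h^Tg_N)e. \tag{4.2}$$

Suppose that $y\ne0$. Then $g\ne0$, and after a change of sign we may assume that the largest entry $\mu$ of $g_0,\dots,g_{N+1}$ is positive. Let $g_j$ be the first of these vectors that contains $\mu$. Then $1\le j\le N$, because $g_0=0$ and the entries of $g_{N+1}$ are averages of those of $g_N$.

Let $J=\{i:(g_j)_i=\mu\}$. For $i\in J$, equation (4.2) expresses $\mu$ as a weighted average of entries not exceeding $\mu$, so every entry with positive weight equals $\mu$. Hence row $i$ of $A_0$ is zero, and row $i$ of $A_1$ vanishes outside $J$. As $A_0+A_1$ is irreducible, $J$ contains every index. This forces $A_0=0$, a contradiction. We arrive at the following result.

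**Theorem 4.1.** *Let $M$ be an irreducible singular M-matrix with $Me=0$. For every $\theta\ge\theta_*$ and every $h\ge0$ with $h^Te=1$, the LR algorithm applied to $(B_0,B_1,B_2)$ does not break down in exact arithmetic.*

Theorem 4.4 of [10] requires $\theta>\theta_*$ when all diagonal entries of $D$ equal $\theta_*$. Theorem 4.1 shows that this restriction is unnecessary. In particular, it covers the example [10, (4.17)] with $\theta=1$, which was left undecided there. The theorem concerns breakdown only; convergence to $S$ when $u_1^Te\ge u_2^Te$ is analyzed in [8].

## 5. Conclusions

When $M$ is a nonsingular or irreducible singular M-matrix, the inequality $X_kv_1<v_2$ is enough to prove that Newton's method is well defined and converges monotonically, and that the minimal solution exists. The perturbation bounds then follow from the error equation, which in the critical case reduces to one scalar relation. When $M$ is irreducible with zero row sums, a maximum principle excludes breakdown of the shifted LR algorithm for all $\theta\ge\theta_*$.
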